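# The Geometric Block Model with a Helpful Adversary: a Sharp Threshold at Degree $2\pi\log\log n$ on the Two-Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

In the geometric block model, vertices have hidden positions on a sphere, and two vertices are joined when their distance is below a radius that depends on whether they share a cluster. We study the two-cluster model below the connectivity threshold, after a monotone adversary has added edges inside the clusters and deleted edges between them. Let $D_s$ and $D_d$ be the expected intra-cluster and inter-cluster degrees. Assume that $D_d\ge 1/\log n$ and $(2+\varepsilon)D_d\le D_s\le\log^2 n$ for a fixed $\varepsilon>0$.

On the two-dimensional sphere we prove an all-or-nothing threshold at $D_s=2\pi\log\log n$. Below it, an adversary can prevent every estimator from beating a random guess. Above it, a polynomial-time algorithm that knows $D_s$ labels all but $o(n)$ vertices correctly against every adversary. On spheres of fixed dimension three or more, the algorithm succeeds as soon as $D_s\to\infty$. The threshold is created by the adversary: without one, any diverging degree suffices on the two-sphere as well, provided the inter-cluster radius is at most half the intra-cluster radius.

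## 1 Introduction

In the stochastic block model (SBM), the vertices are split into hidden clusters and the edges are independent given the split. A standard test of how much a recovery guarantee relies on this exact distribution is the *monotone adversary* [6, 8], who may add edges inside clusters and delete edges between them. In the two-cluster SBM these apparently helpful changes do limited harm. They leave the exact recovery threshold unchanged [12]. Moitra, Perry and Wein [15] showed that they do move the threshold for beating a random guess. They also showed that a semidefinite program tolerates such changes once the degree and the signal-to-noise ratio exceed absolute constants.

The SBM lacks the transitivity of real networks. To capture it, Galhotra, Mazumdar, Pal and Saha [9] introduced the *geometric block model* (GBM). Each vertex has a hidden position on a sphere. Vertices of the same cluster are joined within distance $r_s$, and vertices of different clusters within a smaller distance $r_d$. They showed that on the circle, counting triangles recovers the clusters at logarithmic degree when the radii are well separated.

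The collaboration network that motivates the model in [9] falls outside this theory in two ways. First, researchers in the same area also collaborate at long distances. If we require only that nearby vertices of one cluster are adjacent, and that distant vertices of different clusters are not, we get exactly the GBM with a monotone adversary. Second, that network lies below the connectivity threshold, and for this reason it is left out of the recovery experiments of [9]. We therefore ask how sparse a GBM can be before robust recovery becomes impossible.

The later recovery guarantees for the GBM in [3, 10, 16] assume at least logarithmic degree and no adversary. Bounded degrees are treated in [1], for a related model in which positions are observed. With observed positions, Gaudio, Guan, Niu and Wei [11] show that a monotone adversary does not change the two-cluster exact recovery threshold of the geometric SBM.

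Write $D_s$ and $D_d$ for the expected intra-cluster and inter-cluster degrees. We consider two clusters and $D_s\le\log^2n$, and fix $\varepsilon>0$. Our results are as follows.

- **Impossibility on $S^2$.** Suppose $1/\log n\le D_d\le D_s\le(2\pi-\varepsilon)\log\log n$. Then a monotone adversary can prevent every estimator from beating a random guess (Theorem 2). This covers all constant degrees, however large $D_s/D_d$ is.
- **A matching algorithm.** Suppose $D_s\ge(2+\varepsilon)D_d$ and $D_s\ge(2\pi+\varepsilon)\log\log n$. Then on $S^2$ a polynomial-time algorithm that knows $D_s$ labels all but $o(n)$ vertices correctly, against every monotone adversary (Theorem 1).
- **Higher dimensions.** On $S^t$ with $t\ge3$ fixed, the same algorithm needs only $D_s\ge(2+\varepsilon)D_d$ and $D_s\to\infty$ (Theorem 1).
- **No adversary.** On $S^2$ with $r_d\le r_s/2$, any diverging degree suffices if the graph is not modified (Proposition 1). So the adversary raises the required degree by an unbounded factor.

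Several tools are borrowed. Lemma 4 adapts Besicovitch's area inequality [5]. Lemma 5 uses the Lipschitz surface construction of [7] and the merging of rectangles from bootstrap percolation [2]. Lemma 6 uses a shifting argument in the style of [13], and Algorithm 2 is a bounded search tree of the kind used in parameterized algorithms.

## 2 The Semirandom Geometric Block Model

Fix $t\ge2$. Let $S^t\subset\mathbb R^{t+1}$ be the unit sphere with geodesic distance, and let $B(x,r)$ be the closed cap of radius $r$ about $x$. Each vertex $v\in V=[n]$ independently receives a uniform position $X_v\in S^t$ and an independent uniform label $\sigma_v\in\{-1,+1\}$. Let $r_d\le r_s$.

**Definition.** A pair of vertices is *forced* if the labels agree and the distance is at most $r_s$. It is *forbidden* if the labels differ and the distance exceeds $r_d$. A graph on $V$ is *admissible* if it contains every forced pair and no forbidden pair.

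The GBM consists of the forced pairs and the inter-cluster pairs that are not forbidden. The admissible graphs are precisely the graphs obtained from it by monotone changes. An *adversary* sees the positions and labels and chooses an admissible graph $G$. An estimator sees only $G$ and outputs $\hat\sigma\in\{\pm1\}^V$. Its *overlap* is
$$\operatorname{ov}(\hat\sigma)=\frac1n\Big|\sum_v\hat\sigma_v\sigma_v\Big|.$$

Define $D_s$ and $D_d$ as $n/2$ times the uniform probability of a cap of radius $r_s$ and $r_d$, respectively. We abbreviate $D=D_s$ and $r=r_s$, and always assume $D\le\log^2n$. On $S^2$,
$$D=\tfrac n2\sin^2(r/2)=(1-o(1))\,nr^2/8. \tag{1}$$
Logarithms are natural, and "with high probability" means with probability $1-o(1)$. Constants $c,C>0$ may depend on $t$ and $\varepsilon$.

**Where the constant comes from.** The following picture guides both proofs. Draw a closed curve on $S^2$ and consider the forced edges of one cluster that cross it. The adversary wants these edges to be indistinguishable from inter-cluster edges. Rare dense spots supply inter-cluster copies of any bipartite graph on about $\log n$ vertices, up to a factor $(\log n)^{o(1)}$. So the crossing edges must be broken into pieces of that size.

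The cheapest break is an empty $r\times r$ square, which by (1) has probability about $e^{-D/\pi}$. A curve can travel from break to break in steps of length $r\log n$ when $(\log n)^2e^{-D/\pi}\gg1$. This gives $D=2\pi\log\log n$.

**Difference between two and three dimensions.** When $t\ge3$ the curve becomes a hypersurface, and isolated holes cannot break it into pieces.

## 3 The Wall-Finding Algorithm

The algorithm uses three parameters. The first is $\theta=(1-\alpha)D$, where $\alpha=\varepsilon/(4+2\varepsilon)$. The others are an integer $m\ge3$ and $K=\kappa^{-1}\log n$. The constants $m$ and $\kappa$ depend only on $t$ and $\varepsilon$, and are fixed in Section 4.

Let $H$ consist of the edges of $G$ that lie in at least $\theta$ triangles of $G$. Below logarithmic degree, $H$ may still contain inter-cluster edges. However, these come in small pieces, whereas a geometric cut through a cluster does not. The next definitions express this without reference to positions.

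A *cyclic coloring* of $S\subseteq V$ is a map $\psi:S\to\mathbb Z_4$ such that the colors of adjacent vertices of $G[S]$ never differ by $2$. Along a closed walk in $G[S]$, each step changes the color by $-1$, $0$ or $1$. The sum of these changes, divided by $4$, is the *winding number*. It equals the number of steps from color $0$ to color $1$ minus the number from $1$ to $0$.

**Definition.** A closed walk $\gamma$ in $H$ with at most $m$ steps is *filled* if it lies in some set $S$, with $|S|\le m$, all of whose cyclic colorings give $\gamma$ winding number zero.

Every closed walk in $H$ with at most three steps is filled. All filled walks can be listed in time $n^{O(m)}$.

**Definition.** Let $W$ be a set of edges of $H$, each with an orientation. For a walk $P$, let $W(P)$ be the number of its steps along edges of $W$ minus the number against them. We call $W$ a *wall* if $W(\gamma)=0$ for every filled $\gamma$. We write $|W|$ for the number of vertices that $W$ touches.

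**Algorithm 1: Robust cluster recovery**

1. Compute $H$ and its filled walks.
2. Run `search` from every edge of $H$, in both orientations. Let $\mathcal W$ be the set of outputs.
3. Solve the following semidefinite program, in vectors $x_v$ $(v\in V)$ and $z_W$ $(W\in\mathcal W)$:
$$
\begin{aligned}
\text{minimize}\quad&\sum_W |W|^{t+6}\|z_W\|^2\\
\text{subject to}\quad&x_v-x_u=2\sum_W W(u,v)\,z_W\quad\text{for all }uv\in H,\\
&\langle z_W,z_{W'}\rangle=0\quad\text{if }W\ne W'\text{ share an edge, in either orientation},\\
&\|x_v\|=1,\qquad \|z_W\|\le1,\qquad \Big\|\sum_vx_v\Big\|^2\le n^{3/2}.
\end{aligned}\tag{2}
$$
4. Choose a uniform vertex $w$ and output $\hat\sigma_v=\operatorname{sign}\langle x_w,x_v\rangle$. If (2) is infeasible, output any labeling.

**Algorithm 2: `search`**

The state is a partial labeling $\chi$ and a set $W$ of edges of $H$, each oriented from label $-1$ to label $+1$. Initially $W$ is the given edge and only its ends are labeled. Repeatedly use the first rule that applies.

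1. If the ends of an edge of $W$ have an unlabeled common neighbor in $G$, branch on its label.
2. If $uv$ is an edge of $W$ in either orientation, $uw\in H\setminus W$, $vw\in G$ and $\chi(w)=\chi(v)$, add $uw$ to $W$.
3. If some filled $\gamma$ has $W(\gamma)\ne0$, fix one such $\gamma$. Branch over its edges outside $W$ and their orientations consistent with $\chi$. Add the chosen edge and label its ends.
4. Output $W$ and end the branch.

A branch is abandoned once it has labeled more than $K$ vertices or used rule 3 more than $3^tK$ times.

Every output is a wall with $|W|\le K$. Each search has $2^{O(K)}(2m)^{O(K)}=n^{O(1)}$ branches, however many edges the adversary adds. Thus (2) has polynomial size, and it can be solved to accuracy $2^{-n}$ in polynomial time. The estimates below amplify this error only polynomially, so we ignore it.

## 4 Analysis of the Algorithm

Throughout this section $D\ge(2+\varepsilon)D_d$ and $D\to\infty$. When $t=2$ we also assume $D\ge(2\pi+\varepsilon)\log\log n$. Note that $D_d\le(\frac12-\alpha)D$ and $r=n^{-1/t+o(1)}$.

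We show that the true labeling is a cheap solution of (2), and that every cheap solution is nearly constant on each cluster. All the random events we use concern only positions and labels, so the conclusions hold for all admissible graphs at once.

Fix $\eta\in(0,1/8)$ so small that
$$(1-3\eta)^t>1-\alpha,\qquad \big((\tfrac12-\alpha)^{1/t}+\eta\big)^t<\tfrac{1-\alpha}2,\qquad(1-8\eta)^2(2\pi+\varepsilon)>2\pi. \tag{3}$$
Call $x\in S^t$ *regular* if, for each of the two labels, the number of vertices with that label is

- at least one in $B(x,\eta r)$,
- between $\theta+2$ and $2D$ in $B(x,(1-3\eta)r)$, and
- less than $\theta/2$ in $B(x,r_d+\eta r)$.

All three caps lie in $B(x,r)$.

**Lemma 1.** *There is $c_0>0$ such that any $k$ given points at mutual distances at least $\eta r/4$ are all irregular with probability at most $e^{-c_0kD}$. The same holds if the number of vertices is Poisson with mean $n$.*

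*Proof.* Select at least $ck$ of the points at mutual distances greater than $2r$. At each, specify which of the eight inequalities fails. By (3), the Poisson Chernoff bound for each failure is at most $e^{-c'D}$.

Let $N_i$ count the vertices in disjoint sets of position–label pairs, of probabilities $p_i$. For all real $\lambda_i$,
$$\mathbb E\,e^{\sum_i\lambda_iN_i}=\Big(1+\sum_ip_i(e^{\lambda_i}-1)\Big)^n\le\prod_i\exp\big(np_i(e^{\lambda_i}-1)\big).$$
The right side is the exact value in the Poisson model. So in both models the Chernoff bounds multiply. Sum over the specifications and use $D\to\infty$. ∎

### 4.1 The true labeling is cheap

Fix a maximal $\eta r$-separated set $\mathcal N\subset S^t$, so that $|\mathcal N|=\Theta(n/D)$. We call its Voronoi regions *cells*. Each cell lies within $\eta r$ of its center, and a cell with a regular center holds at most $4D$ vertices.

Join two irregular points of $\mathcal N$ if they are within distance $(m+1)r$, and call the connected components *clumps*. For $Q\subseteq\mathcal N$, let $M(Q)$ be the number of vertices within $2r$ of $Q$.

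**Lemma 2.** *For a small enough constant $\kappa>0$, with high probability*
$$\sum_{\text{clumps }Q}e^{\kappa M(Q)}\le ne^{-\kappa D}.$$
*On this event every clump has $M(Q)\le K$, and $\sum_QM(Q)^{t+7}=o(n/D)$.*

*Proof.* For a fixed set $Q$ of $k$ net points, $M(Q)$ is binomial with mean at most $CkD$. Choose $\kappa<c_0/4$ so small that $\mathbb Ee^{2\kappa M(Q)}\le e^{c_0kD/2}$. Lemma 1 and Cauchy–Schwarz give
$$\mathbb E\big[e^{\kappa M(Q)}\mathbf 1\{\text{all of $Q$ is irregular}\}\big]\le e^{-c_0kD/4}.$$
The graph joining net points within $(m+1)r$ has bounded degree, so it has at most $nC^k$ connected sets of size $k$. The sum in the lemma therefore has expectation $O(ne^{-c_0D/4})$. Apply Markov's inequality. ∎

**Lemma 3.** *With high probability, for every admissible $G$, program (2) is feasible and has value $o(n/D)$.*

*Proof.* Work on the event of Lemma 2. Let $uv$ be an inter-cluster edge of $H$. Each common neighbor of $u$ and $v$ is an inter-cluster neighbor of one of them. Hence one end has at least $\theta/2$ vertices of the other label within distance $r_d$, and the center of its cell is irregular.

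For a clump $Q$, let $E_Q$ be the set of inter-cluster edges of $H$ with an end in a cell of $Q$, oriented from $-1$ to $+1$. These sets partition the inter-cluster edges of $H$. The ends of the edges of $E_Q$, and their common neighbors, are all counted by $M(Q)$.

*Each $E_Q$ is a wall.* Let $\gamma$ be filled, with witnessing set $S$. Mark a vertex of $S$ if a path of inter-cluster edges of $G[S]$, possibly of length zero, joins it to an end of an edge of $E_Q$. Color $S$ as follows:

| | label $-1$ | label $+1$ |
|---|---|---|
| marked | 0 | 1 |
| unmarked | 3 | 2 |

The ends of an inter-cluster edge of $G[S]$ are both marked or both unmarked, so this coloring is cyclic. A marked vertex is within $mr$ of a cell of $Q$. Hence every inter-cluster edge of $H$ with marked ends belongs to $E_Q$. The steps of $\gamma$ between colors $0$ and $1$ are thus exactly its steps on $E_Q$. So $E_Q(\gamma)$ is the winding number, which is zero.

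*Each $E_Q$ is a disjoint union of members of $\mathcal W$.* Call inter-cluster edges $uv,uw\in H$ *linked* if $vw\in G$, and consider the equivalence classes that this relation generates. Linked edges share a vertex, so $E_Q$ is a union of classes. If $uv_1,\dots,uv_j$ lie in distinct classes, then the $v_i$ have equal labels and are pairwise non-adjacent. They are therefore more than $r$ apart inside $B(X_u,r)$, which gives $j\le3^t$. So $E_Q$ has at most $3^tM(Q)$ classes.

Let $R\subseteq E_Q$ be a nonempty wall that is a union of classes. Start `search` at an edge of $R$ and follow the branch that uses the true labels. Rule 2 stays inside $R$. In rule 3 we have $W(\gamma)\ne0=R(\gamma)$, so $\gamma$ contains an edge of $R\setminus W$, and we choose that edge.

Whenever rules 1 and 2 do not apply, $W$ is a union of classes. Hence each use of rule 3 opens a new class. At most $M(Q)\le K$ vertices are labeled, so the branch is not abandoned. It outputs a wall $W\subseteq R$ that is a union of classes. Then $R\setminus W$ is again a wall and a union of classes, and we iterate, starting from $R=E_Q$.

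Finally, fix a unit vector $\mathbf e$. Put $x_v=\sigma_v\mathbf e$. Put $z_W=\mathbf e$ for the walls just found, and $z_W=0$ for all others. With high probability $|\sum_v\sigma_v|\le n^{3/4}$, and then this solution is feasible. Its cost is at most $\sum_Q3^tM(Q)^{t+7}=o(n/D)$. ∎

### 4.2 Winding requires an empty region

The next lemma is the source of the sharp constant.

**Lemma 4.** *Let $B\subset S^2$ be a cap smaller than a hemisphere, and let $s<r/2$. Let $S\subset S^2$ be a finite set, colored by $\mathbb Z_4$ so that points whose colors differ by $2$ are more than $r$ apart. Suppose that a closed sequence of points of $S\cap B$, with steps of length at most $s$, has nonzero winding number. Then the points of $B$ at distance more than $s$ from $S$ form a set of area at least $(r-2s)^2$.*

*Proof.* All four color classes $S_0,\dots,S_3$ are nonempty. Define $\Phi:S^2\to[0,r]^2$ by
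$$\Phi(x)=\big(\min\{r,\operatorname{dist}(x,S_0)\},\ \min\{r,\operatorname{dist}(x,S_1)\}\big).$$
It sends $S_0,S_1,S_2,S_3$ into the left, bottom, right and top sides of the square, respectively. Let $U_j$ be the closed strip of width $s$ along the side for $S_j$. These strips are convex, and opposite strips are disjoint.

Join consecutive points of the sequence by geodesics to get a loop in $B$. Both coordinates of $\Phi$ are 1-Lipschitz, so a step from color $i$ to color $j$ is mapped into $U_i\cap U_j$. Consequently the image of the loop winds around each point of $(s,r-s)^2$ as many times as the colors wind, up to sign. Since the loop is contractible in $B$, we get $\Phi(B)\supseteq(s,r-s)^2$.

By Hadamard's inequality, the Jacobian of $\Phi$ is at most $1$ in absolute value almost everywhere. By the area formula, $Z=B\cap\Phi^{-1}((s,r-s)^2)$ has area at least $(r-2s)^2$. At every point of $S$ some coordinate of $\Phi$ equals $0$ or $r$, so every point of $Z$ is farther than $s$ from $S$. ∎

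### 4.3 Grids inside a cluster

Put $L=\lceil\log n\log\log n\rceil$, so that $K=o(L)$. Fix $y,y'\in S^t$ at distance at least $1/\log n$. Choose $\delta\in[\eta r/2,\eta r]$ so that $N=\operatorname{dist}(y,y')/\delta$ is an integer multiple of $L$. For integers $-L^3\le i\le N+L^3$, $|j|\le L^3$ and $0\le h\le L$, let $f(i,j,h)$ be the unit vector in the direction
$$(\cos i\delta,\ \sin i\delta,\ j\delta,\ h\delta,\ 0,\dots,0).$$
When $t=2$ we use only $h=0$ and the first three coordinates. Choose the axes so that $f(0,0,0)=y$ and $f(N,0,0)=y'$. There are at most $n^{1/2+o(1)}$ such points, and $f$ multiplies distances by $(1+o(1))\delta$.

We call the pairs $a=(i,j)$ *sites*, and $(0,0)$ and $(N,0)$ the *ends*. Distances between sites are in the maximum norm. The edges in directions $(1,0)$, $(0,1)$ and $(1,1)$ make the sites a triangulated grid. A *sheet* is a map $g(a)=f(a,h(a))$, where $h$ vanishes at the ends and changes by at most one along each grid edge. A site $a$ is regular if $g(a)$ is.

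Fix a label. A *representative* of a regular site $a$ is a vertex with that label in $B(g(a),\eta r)$. A vertex can represent at most $C$ sites.

Representatives of adjacent regular sites $a,b$ are within $4\eta r$ of each other and within $3\eta r$ of $g(a)$. Every other vertex of their label in $B(g(a),(1-3\eta)r)$ is a common neighbor. So the two are equal or adjacent in $H$. After stationary steps are dropped, a grid walk through regular sites is therefore represented by a walk in $H$.

**Lemma 5.** *For a suitable constant $m$, with probability $1-o(1)$ uniformly in $y,y'$, the following exist: a sheet; a simple path $\Pi\subset[0,N]\times[-L^2,L^2]$ joining the ends along the lines of $L\mathbb Z^2$; and a family of disjoint rectangles with sides at most $C$. They have these properties.*

1. *The ends are regular and lie in no rectangle.*
2. *Every irregular site within distance $L$ of $\Pi$ is interior to a rectangle.*
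3. *The boundary of each rectangle consists of regular sites. For every admissible $G$, either label and any choice of representatives, it is represented by a filled walk.*

*Proof for $t\ge3$.* Take $m=3$, the straight path $\Pi$, and no rectangles. It suffices to find a sheet with no irregular site.

Consider paths of pairs $(a,h)$, with $0\le h\le L$, that start at height $0$ and use two kinds of step. An *up step* goes from $(a,h)$ to $(a,h+1)$ and is allowed when $f(a,h)$ is irregular. A *down step* goes from $(a,h)$ to $(b,h-1)$, for any neighbor $b$ of $a$.

A shortest such path to a given $(a,h)$ with $h\ge1$ has $k\ge h$ up steps, taken from distinct irregular points, and $2k-h$ steps in all. There are at most $7^{2k}$ candidates for it. By Lemma 1,
$$\Pr\big((a,h)\text{ is reachable}\big)\le\sum_{k\ge h}(49e^{-c_0D})^k .$$
So with high probability nothing at height $L$ is reachable, and nothing at positive height above an end is reachable. Let $h(a)$ be the largest reachable height above $a$. Maximality makes $f(a,h(a))$ regular, and the down steps give $h(b)\ge h(a)-1$ for adjacent $a,b$.

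*Proof for $t=2$.* Here the sheet is flat. The events below involve only a region of measure $\mu=o(1)$. The laws $\mathrm{Bin}(n,\mu)$ and $\mathrm{Poisson}(n\mu)$ are within total variation $\mu$ [4], so we may use the Poisson model.

Let $m_0=\lceil1/c_0\rceil+1$. Call a site $a$ *bad* if either of the following holds:

- at least $m_0$ irregular sites lie within distance $4m_0$ of $a$;
- for some label, the cells that meet $B(g(a),m_0r)$ and contain no vertex of that label have total area at least $(1-8\eta)^2r^2$.

A bounded number of cells meet this cap, so there are boundedly many possible unions of them. Lemma 1, (1) and (3) give
$$\Pr(a\text{ is bad})\le Ce^{-D}+Ce^{-(1-8\eta)^2D/\pi}\le(\log n)^{-2-c}.$$
Call an edge of $L\mathbb Z^2$ *open* if no site within distance $2L$ of it is bad. Since $L=(\log n)^{1+o(1)}$, each edge is open with probability $1-o(1)$. The range of dependence, measured in edges of $L\mathbb Z^2$, is bounded. By Lemma 9(a) in the Appendix, with high probability an open path $\Pi$ joins the ends. Also, with high probability all sites within $2m_0$ of the ends are regular.

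Center a square of side $2$ at each irregular site within $2L$ of $\Pi$. While two rectangles intersect, replace them by their bounding box. A rectangle formed from $k$ sites has sides at most $2k$. The first rectangle formed from at least $m_0$ sites would have sides less than $4m_0$, and those sites would be bad. Hence all rectangles have sides less than $2m_0$.

Keep the final rectangles that come within distance $L$ of $\Pi$. Properties 1 and 2 hold. Their boundaries are regular, because the final rectangles are disjoint and each irregular site within $2L$ of $\Pi$ is interior to one of them.

Let $\gamma$ represent the boundary of a kept rectangle, and let $a$ be a site of that rectangle. Then $\gamma$ has at most $8m_0$ steps, each of length at most $4\eta r$, and lies in $B=B(g(a),m_0r)$. Form $S$ from the vertices of $\gamma$ and one vertex of the same label from every cell that meets $B$ and contains one. Choose the constant $m$ to bound both $8m_0$ and $|S|$.

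Suppose a cyclic coloring of $S$ gives $\gamma$ nonzero winding number. Non-adjacent vertices of one label are more than $r$ apart, so Lemma 4 applies with $s=4\eta r$. It gives a subset of $B$ of area at least $(1-8\eta)^2r^2$ whose points are farther than $4\eta r$ from $S$. Cells have diameter at most $2\eta r$. So the cells meeting this subset contain no point of $S$, and hence no vertex of the label. Then $a$ is bad, a contradiction. Thus $\gamma$ is filled. ∎

Say that a wall $W$ is *near* $y$ if it touches a vertex within distance $C_0|W|r$ of $y$, where $C_0$ is a large constant. For a feasible solution of (2), put
$$\mathcal E(y)=\sum_{W\text{ near }y}|W|^5\|z_W\|^2 .$$

**Lemma 6.** *On the event of Lemma 5, let $u,v$ be vertices of the same label within $\eta r$ of $y,y'$, respectively. Then every feasible solution of (2) satisfies*
$$\|x_u-x_v\|^2\le C\big(\mathcal E(y)+\mathcal E(y')\big).$$

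*Proof.* Choose representatives, using $u$ and $v$ at the ends. Replace each passage of $\Pi$ through a rectangle by a route along its boundary. The resulting grid walk is regular and uses each grid edge at most $C$ times. Let $P$ be the walk from $u$ to $v$ in $H$ that represents it. Summing the first constraint of (2) along $P$ gives
$$x_v-x_u=2\sum_WW(P)\,z_W. \tag{4}$$

Fix $W\in\mathcal W$. For adjacent regular sites $a,b$, let $\omega(a,b)\in\{0,\pm1\}$ be the value of $W$ on the step between their representatives. The edges where $\omega\ne0$ touch at most $C|W|$ sites, so $|W(P)|\le C|W|$. Since $W$ is a wall, $\omega$ sums to zero around every regular triangle and around every rectangle boundary.

On each rectangle boundary, $\omega$ is therefore the gradient of a function. Extend this function to the interior, keeping it constant if it is constant on the boundary. Let $\tilde\omega$ be its gradient on the edges of the rectangle, and let $\tilde\omega=\omega$ on edges outside the rectangles. Then:

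- $\tilde\omega$ sums to zero around every triangle within distance $L$ of $\Pi$;
- $\tilde\omega(\Pi)=W(P)$;
- the edges where $\tilde\omega\ne0$ touch at most $C_1|W|$ sites, for a constant $C_1$.

Since $2C_1K<L$, there is an integer $0\le i\le2C_1|W|$ such that no touched site has a coordinate congruent to $i$ modulo $L$. Hence $\tilde\omega$ vanishes along $\Pi+(i,i)$. Sliding $\Pi$ to this translate, one diagonal step at a time, sweeps out triangles of the grid. It follows that
$$W(P)=\tilde\omega\big((0,0)\to(i,i)\big)-\tilde\omega\big((N,0)\to(N+i,i)\big),$$
where both paths run along diagonals.

So if $W(P)\ne0$, then $\omega$ is nonzero on an edge of one of these diagonals, or on the boundary of a rectangle that one of them meets. Assign $W$ to such a grid edge $e$. Let $\langle e\rangle$ be one plus the distance from $e$ to the nearer end. Then $\langle e\rangle\le C|W|$, and $W$ is near $y$ or $y'$ if $C_0$ is large enough.

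Walls assigned to the same $e$ share an edge of $H$, so their vectors are orthogonal. Also $\sum_e\langle e\rangle^{-3}\le C$, since the grid is two-dimensional. Cauchy–Schwarz applied to (4) gives
$$\|x_u-x_v\|^2\le C\sum_e\langle e\rangle^3\sum_{W\text{ assigned to }e}W(P)^2\|z_W\|^2\le C\big(\mathcal E(y)+\mathcal E(y')\big).\qquad∎$$

### 4.4 Recovery

**Theorem 1.** *Fix $t\ge2$ and $\varepsilon>0$, and let $(2+\varepsilon)D_d\le D_s\le\log^2n$. Suppose that either*

- *$t=2$ and $D_s\ge(2\pi+\varepsilon)\log\log n$, or*
- *$t\ge3$ and $D_s\to\infty$.*

*Then Algorithm 1, given $D_s$, runs in time $n^{C(t,\varepsilon)}$. Against every adversary, its overlap tends to $1$ in probability.*

*Proof.* Take an optimal solution of (2). A wall $W$ is near at most $C|W|^{t+1}$ net points, so Lemma 3 gives $\sum_{y\in\mathcal N}\mathcal E(y)=o(n/D)$.

Call a pair of net points *exceptional* if they are closer than $1/\log n$ or the event of Lemma 5 fails for them. By Markov's inequality, with high probability there are $o(|\mathcal N|^2)$ exceptional pairs. By Lemma 2, only $o(n)$ vertices lie in cells with irregular centers. Every other cell holds at most $4D$ vertices. So all but $o(n^2)$ pairs of vertices lie in cells whose centers are regular and not exceptional.

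Apply Lemma 6 to those of these pairs that have equal labels, and use $\|x_u-x_v\|\le2$ for the rest:
$$\sum_{u,v:\ \sigma_u=\sigma_v}\|x_u-x_v\|^2\le o(n^2)+CnD\sum_{y\in\mathcal N}\mathcal E(y)=o(n^2).$$

Let $\bar x_+$ and $\bar x_-$ be the averages of $x_v$ over the two clusters, each of which has $(\frac12+o(1))n$ vertices. Then $\sum_v\|x_v-\bar x_{\sigma_v}\|^2=o(n)$, so $\|\bar x_\pm\|\to1$. The last constraint of (2) gives $\|\bar x_++\bar x_-\|\to0$.

Hence all but $o(n)$ vertices satisfy $\|x_v-\sigma_v\bar x_+\|\le1/4$, and with high probability $w$ is one of them. For all such $v$, the output is $\sigma_w\sigma_v$. ∎

**Remark 1.** The condition $D_s\ge(2+\varepsilon)D_d$ is used only to make inter-cluster edges rare in $H$. The exponent in the running time is large, and we do not claim that the algorithm is practical.

## 5 The Adversary

In this section $t=2$ and $1/\log n\le D_d\le D\le(2\pi-\varepsilon)\log\log n$. We build an admissible graph with many automorphisms, each of which reverses the labels of most vertices in one small part of the sphere.

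Fix a small $\beta>0$ and put $\lambda=\log^{-2}n$. Remove the two polar caps of radius $\beta$ and divide the rest into latitude bands of height $\lambda$. Cut each band along meridians into *tiles* of area $\lambda^2$, discarding remainders. There are $\Theta(\log^4n)$ tiles, and they cover a $1-O(\beta)$ fraction of the sphere. Coordinates that are affine in the longitude and in the sine of the latitude identify each tile with $[0,\lambda]^2$. They preserve area and change distances by a factor $1+o(1)$.

Let $\mathcal P$ be the unordered set of labeled points $(X_v,\sigma_v)$. Let $F$ be a set of points in a tile, all farther than $r$ from the tile's complement. A forced pair is *split* if exactly one of its points is in $F$. Let $\partial F$ be the set of points that belong to split pairs.

**Definition.** $F$ is *movable* if there is an injection $\phi$ from $\partial F$ to the points of the tile outside $\partial F$, with three properties.

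1. If $x\in F$, then $\phi(x)\in F$ and $\phi(x)$ has the opposite label to $x$.
2. If $x\notin F$, then $\phi(x)\notin F$ and $\phi(x)$ has the same label as $x$.
3. If $\{x,x'\}$ is split, then $\phi(x)$ and $\phi(x')$ are within distance $r_d$.

The empty set is movable. Reversing every label in the tile does not affect whether a pair $(F,\phi)$ has these properties.

**Lemma 7.** *With high probability, every tile has a movable set containing a $1-O(\beta)$ fraction of its points.*

*Proof.* We show that one tile fails with probability $n^{-\omega(1)}$ in the Poisson model. This suffices, since conditioning on exactly $n$ points costs a factor $O(\sqrt n)$.

Let $\rho=(1+\zeta)r$, where $\zeta>0$ is small in terms of $\varepsilon$. In the tile's coordinates, forced pairs are less than $\rho$ apart. A *diamond* is a square of side $\rho$ whose diagonals are parallel to the axes. By (1), it contains no point of a given label with probability
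$$\exp\big(-(1+o(1))(1+\zeta)^2D/\pi\big)\ge(\log n)^{-2+3\zeta}. \tag{5}$$
Put $\ell=\lceil(\log n)^{1-\zeta}\rceil$ and $k=\lceil(\log n)^{1-\zeta/2}\rceil$.

*Step 1: curves through empty diamonds.* For each edge $e$ of the lattice $\ell\rho\,\mathbb Z^2$, place $\Theta(\ell^2)$ disjoint diamonds within distance $\ell\rho/10$ of its midpoint. Each diamond defines a *route*, which is a path of three segments joining the ends of $e$. Its middle segment has length $10\rho$, is parallel to $e$, and is centered at the diamond's center. Routes of different edges meet only at lattice vertices, where they form angles bounded away from zero.

Call $e$ *open* for a label if one of its diamonds has no point of that label, and each of its routes has at most $k$ points within distance $\rho$. By (5), the first condition fails with probability $\exp(-\Omega((\log n)^\zeta))$. The number of points near a route has mean $O(\ell D)=o(k)$, so the second fails with probability $O(\ell^2e^{-k})$. The range of dependence is bounded.

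Apply Lemma 9(b) to lattice annuli of width $\lceil\log^2n\rceil$ along the boundaries of
$$\lambda\big([\beta,1-4\beta]\times[\beta,1-\beta]\big)\quad\text{and}\quad\lambda\big([4\beta,1-\beta]\times[\beta,1-\beta]\big),$$
for the labels $+1$ and $-1$, respectively. In each open circuit, replace every edge by its route through an empty diamond. This gives simple closed curves $\Gamma_+$ and $\Gamma_-$, each made of at most $n^{1/2+o(1)}$ routes.

Let $F$ consist of the $+1$ points inside $\Gamma_+$ and the $-1$ points inside $\Gamma_-$. It includes every point of $\lambda[5\beta,1-5\beta]^2$, so it has the required size by a Chernoff bound.

*Step 2: the split pairs form small pieces.* We treat $\Gamma_+$, as the other curve is symmetric. Cut it into *arcs* at the centers of its diamonds. The segment joining a split pair of label $+1$ crosses $\Gamma_+$. Assign the pair to an arc that the segment meets. We claim that pairs assigned to different arcs have no common point.

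Suppose two such pairs share a point. Their crossing points are then within $2\rho$ of each other. Different arcs come this close only next to a common diamond center. Take that center as the origin and the middle segment as the first axis. The two crossing points lie on this axis, within $2\rho$ of the origin and weakly on opposite sides of it. Within $3\rho$ of the origin the curve coincides with the axis, so each pair has one point above the axis and one below.

The diamond is empty, so every $+1$ point $(p_1,p_2)$ satisfies $|p_1|+|p_2|\ge\rho/\sqrt2$. Two such points in opposite quadrants are at least $\rho$ apart. Thus each of the two pairs lies, almost surely strictly, on one side of the second axis. They share a point, so this side is the same for both pairs, and hence for both crossing points. This contradiction proves the claim.

The pairs assigned to one arc involve at most $2k$ points, because the arc lies in two routes.

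*Step 3: room for the pieces.* Call a square of side $r_d/2$ *crowded* if it has at least $2k$ points of each label. The mean count per label is $\nu=\Theta(D_d)$. So a square is crowded with probability at least
$$\big(e^{-\nu}\nu^{2k}/(2k)!\big)^2=\exp\big(-O(k\log\log n)\big)=n^{-o(1)}.$$
The region $\lambda([1-3\beta,1-2\beta]\times[\frac14,\frac34])$ contains $n^{1-o(1)}$ disjoint squares of this size. With probability $1-n^{-\omega(1)}$, at least $n^{1-o(1)}$ of them are crowded.

This region lies inside $\Gamma_-$, outside $\Gamma_+$, and far from both. Its $-1$ points are in $F$, its $+1$ points are not, and none of its points is in $\partial F$.

Give each arc of $\Gamma_+$ its own crowded square. Among the points of the pairs assigned to the arc, send those in $F$ injectively to $-1$ points of the square, and the others injectively to its $+1$ points. Treat $\Gamma_-$ in the same way, with the labels exchanged and the mirror-image region. By Step 2 this defines an injection $\phi$, and it has the three required properties. ∎

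A permutation of $\mathcal P$ must preserve the two cluster sizes. The next lemma, proved in the Appendix, lets us balance them exactly.

**Lemma 8.** *Let $w_1,\dots,w_b$ be integers with $\sum_i|w_i|\le n$, and let $\xi_1,\dots,\xi_b$ be independent uniform signs. With probability at least $1-(2n+1)e^{-\beta^2b/2}$, some $I\subseteq[b]$ with $|I|\ge(1-\beta)b$ satisfies $\sum_{i\in I}\xi_iw_i=0$.*

**Theorem 2.** *Let $t=2$, fix $\varepsilon>0$, and suppose $1/\log n\le D_d\le D_s\le(2\pi-\varepsilon)\log\log n$. There is an adversary against which every estimator, whatever its running time, has $\mathbb E\operatorname{ov}(\hat\sigma)\to0$.*

*Proof.* In tile $i$, choose a largest movable set $F_i$ and a map $\phi_i$ for it. Break ties using only the positions. Let $\Delta_i$ be the sum of the labels in $F_i$. Reversing all labels in tile $i$ preserves the law of the configuration and the positions in $F_i$, and it negates $\Delta_i$ alone. So, given all the $|\Delta_i|$, the signs of the nonzero $\Delta_i$ are independent and uniform.

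Group the tiles into blocks of $b=\lceil\log^2n\rceil$, discarding a remainder. In block $j$, choose a largest set $I_j$ of tiles with $\sum_{i\in I_j}\Delta_i=0$, and put $A_j=\bigcup_{i\in I_j}F_i$. All these choices are functions of $\mathcal P$. With high probability all tiles hold the same number of points up to a factor $1+o(1)$. Lemmas 7 and 8 then show that, with high probability,
$$\sum_j|A_j|\ge(1-O(\beta))n,\qquad\max_j|A_j|=o(n). \tag{6}$$

Define an involution $T_j$ of $\mathcal P$ as follows. For $i\in I_j$ and $x\in\partial F_i$, exchange $x$ with $\phi_i(x)$. The points of $A_j$ not yet used include equally many of each label. Exchange them in pairs of opposite labels, and fix all other points.

The map $T_j$ reverses the label of a point exactly when that point is in $A_j$. Different $T_j$ have disjoint supports, so they generate a commutative group $\mathcal G$. Let $G^*$ be the graph on $\mathcal P$ with edge set
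$$\big\{\{Tx,Tx'\}:\ T\in\mathcal G,\ \{x,x'\}\text{ forced}\big\}.$$
It is invariant under $\mathcal G$ and contains all forced pairs.

We check that it contains no forbidden pair. Suppose that $\{x,x'\}$ is forced and that $Tx,Tx'$ have different labels. Then $T$ reverses exactly one of the two labels, say that of $x\in F_i$, where $i\in I_j$ and $T_j$ is a factor of $T$. So the pair is split by $F_i$. Hence $Tx=\phi_i(x)$ and $Tx'=\phi_i(x')$, and these points are within $r_d$.

The adversary outputs $G^*$, transferred to $V$ by the bijection $\pi:v\mapsto(X_v,\sigma_v)$. Given $\mathcal P$, this bijection is uniform. Let $T$ be the product of a uniformly random subset of the $T_j$. Then $T\pi$ is also uniform and produces the same observed graph. Its labels are those of $\pi$, multiplied by an independent uniform sign on each set $\pi^{-1}(A_j)$. Averaging over these signs gives, for every estimator,
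$$\mathbb E\operatorname{ov}(\hat\sigma)\le\frac1n\,\mathbb E\Big[n-\sum_j|A_j|+\Big(\sum_j|A_j|^2\Big)^{1/2}\Big].$$
By (6) this is $O(\beta)+o(1)$. Let $\beta$ tend to zero sufficiently slowly. ∎

**Remark 2.** The adversary does not need the true positions. It can sample positions from their conditional law given the labels and the unmodified graph, and use those.

**The GBM without an adversary.** One motif is enough to show that Theorem 2 has no analogue for the unmodified graph. The proof is in the Appendix.

**Proposition 1.** *Let $t=2$, $r_d\le r_s/2$, $D_s\le\log^2n$ and $D_s\to\infty$. In the unmodified GBM, a polynomial-time algorithm has overlap tending to $1$ in probability.*

**Remark 3 (Bounded degree).** In Theorem 1 for $t\ge3$, and in Proposition 1, the degree may diverge arbitrarily slowly. So under their other assumptions, for each $\beta>0$ there is a constant $D_0$ such that $D_s\ge D_0$ gives expected overlap at least $1-\beta$ for large $n$. Otherwise a diagonal sequence of counterexamples would contradict those statements. By Theorem 2, no such constant exists on $S^2$ when the adversary is present and $r_d/r_s$ is a fixed positive number.

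## 6 Appendix

### 6.1 A percolation estimate

This is the usual Peierls argument.

**Lemma 9.** *Consider bond percolation on $\mathbb Z^2$ with a bounded range of dependence, in which each edge is closed with probability $o(1)$, uniformly.*

*(a) If $\log n\le L\le N'\le n$, then with high probability an open path in $[0,N']\times[-L,L]$ joins $(0,0)$ to $(N',0)$.*

*(b) A rectangular annulus of width $\lceil\log^2n\rceil$ with at most $n$ sites contains an open circuit around its hole with probability $1-n^{-\omega(1)}$.*

*Proof.* Any $k$ edges include at least $ck$ whose states are independent. So they are all closed with probability at most $q^k$, where $q=o(1)$. At most $4^k$ dual paths of length $k$ start at a given place.

If (a) fails, a closed dual path joins the upper half of the box's boundary to the lower half. If its length $k$ is less than $L$, it starts on a vertical side, within distance $k$ of $(0,0)$ or $(N',0)$. The failure probability is therefore at most
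$$C\sum_{k\ge1}k(4q)^k+Cn\sum_{k\ge L}(4q)^k=o(1).$$

If (b) fails, a closed dual path crosses the annulus. This has probability at most $Cn(4q)^{\log^2n}$. ∎

### 6.2 Proof of Lemma 8

Fix one of the at most $2n+1$ possible values of $\sum_i\xi_iw_i$. Let $A$ be the set of sign vectors that give this value and admit no suitable $I$, and suppose $A\neq\emptyset$.

If $\xi,\xi'\in A$ differ exactly on $I$, then $\sum_{i\in I}\xi_iw_i=0$, so $|I|<(1-\beta)b$. Hence the Hamming distance to $A$ is zero on $A$ and exceeds $\beta b$ on $-A$. On one of these two sets it deviates from its mean by at least $\beta b/2$, in a fixed direction.

By the bounded differences inequality [14], a Hamming 1-Lipschitz function of $b$ independent signs deviates by $s$ in a fixed direction with probability at most $e^{-2s^2/b}$. So $\Pr(A)=\Pr(-A)\le e^{-\beta^2b/2}$. Sum over the possible values. ∎

### 6.3 Proof of Proposition 1

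We use a deterministic test on common neighborhoods, in the spirit of the test of Yu and Su [16] on the circle. Let $H_0$ join two vertices if they have three pairwise non-adjacent common neighbors.

Suppose $\sigma_u\ne\sigma_v$. The common neighbors with label $\sigma_u$ lie within $r_d$ of $v$, so they form a clique, because $2r_d\le r_s$. The same holds for the other label. Among any three common neighbors, two are therefore adjacent. So $H_0$ has no inter-cluster edge.

Now condition on two vertices $u,v$ having the same label and positions $y,y'$. With high probability these positions are at least $1/\log n$ apart. Use the flat grid of Section 4.3 with $\eta=1/100$. As there, we may pass to the Poisson model for the other vertices.

For each site $a$, fix three points at distance $0.9r$ from $g(a)$, in directions $120^\circ$ apart. Call $a$ *rich* if $g(a)$ and each of these three points has a vertex of label $\sigma_u$ within distance $\eta r$. A site is rich with probability $1-o(1)$, and the range of dependence is bounded.

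For adjacent rich sites $a,b$, take a central vertex for each. The three outer vertices of $a$ are within $0.94r$ of both central vertices, and are more than $r$ apart from one another. So the central vertices are equal or adjacent in $H_0$. Declare a grid edge open when both its sites are rich, and use $u,v$ as the central vertices at the ends. By Lemma 9(a), $u$ and $v$ are connected in $H_0$ with probability $1-o(1)$.

By Markov's inequality, with high probability all but $o(n^2)$ pairs with equal labels are connected in $H_0$. Its two largest components therefore lie in different clusters and cover all but $o(n)$ vertices. Give them opposite labels, and label the remaining vertices arbitrarily. ∎
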